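# Communication and approximation lower bounds in differential graphical games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines whether the formation tracking game of Kamalapurkar, Klotz, Walters, and Dixon can be solved approximately without extended-neighbor communication and without exponentially many basis functions. In the worst case, it cannot. A chain of $N$ fully actuated agents in $\mathbb R^4$, all connected to the leader, is constructed from finitely many smooth agent types so that every sufficiently accurate equilibrium executes a prescribed discrete computation. For a small tolerance independent of $N$, one edge must carry $\Omega(N)$ bits within one unit of time. This order is attained on all acyclic networks of fully actuated agents with known, bounded, Lipschitz drifts, quadratic costs, bounded initial errors, and a known leader trajectory. Furthermore, a basis selected without knowledge of the drifts needs $2^{\Omega(N)}$ elements to approximate the equilibrium value function or policy to a fixed accuracy.

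## I. Introduction

Differential graphical games [2] describe networks in which each agent minimizes a cost built from its own neighborhood tracking error. In [1], such a game is formulated for heterogeneous nonlinear agents by penalizing relative control errors, and a feedback-Nash equilibrium is approximated using model-based reinforcement learning. Two resources used by that technique grow with the network. Each agent receives the states of all its extended neighbors, and, in the reported simulation, the Bellman error is extrapolated over a grid whose size is exponential in their number. The search for a decentralized alternative is left open in [1].

For linear agents with standard costs, exact Nash policies are generally not distributed, which has motivated modified costs [3] and minmax strategies [4]; however, this obstruction does not exclude local approximate equilibria. Recently, local approximations for sparse network games were obtained in [5] and [6], under contraction and small-coupling conditions, respectively. Polynomial-size representations of value functions are developed in [7] under a decaying sensitivity hypothesis.

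Negative results are available in neighboring settings. A linear-quadratic regulator with nondecaying gains is exhibited numerically in [8]; however, that system lacks a suitably localized stabilizing controller. Communication lower bounds such as [9] concern privately known payoffs, rather than the state of a known system. In [10], simple single-agent dynamics are shown to generate value functions that are hard to represent. These results do not determine the resources required by the game in [1].

The main contribution of this paper is a family of instances of that game whose equilibria compute. An optimal agent moves ahead of a disturbance that it can predict (cf. [11]). The relative control error allows this early motion to act as a disturbance for the next agent, so a chain can shift a signal backward along the time axis without attenuation. Three consequences are established for these instances.

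1. An approximate equilibrium requires $\Omega(N)$ bits on one edge, even for randomized controllers with memory (Theorem 4). Hence, in the worst case, forwarding the quantized states of all extended neighbors (Theorem 1) is optimal up to a constant factor.
2. State feedback with bounded gain requires a communication radius of order $N$ (Theorem 5).
3. Bases selected without knowledge of the drifts require exponential size. Even for known drifts, single-hidden-layer sigmoidal critics require exponential size or exponential weights (Theorem 6).

In these instances, each agent has at most two neighbors, and the formation can be stabilized without any communication between followers. The equilibrium is unique and smooth on an open invariant set that contains all the initial states used.

The construction borrows the use of players as gates from [12], and of a clock with rounding nonlinearities from [13]. The matrix estimates in Section IX are classical [14], [15].

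## II. Notation

Trajectories are defined on $\mathbb R_{\ge0}$. The Euclidean, $L^2$, and supremum norms are denoted by $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_\infty$. The Sobolev space $H^1$ has norm $\|v\|_{H^1}^2\triangleq\|v\|_2^2+\|\dot v\|_2^2$. Its elements tend to zero and satisfy $\|v\|_\infty\le\|v\|_{H^1}$. Gradients are row vectors, and $k\equiv i$ means that $k-i$ is even. A quantity is $B^{O(1)}$ if it is at most $B^c$ for an absolute constant $c$.

## III. Graph Theory Preliminaries

The agents are the nodes $1,\dots,N$ of a digraph, and the leader is node $0$. An edge $(j,i)$ carries information from $j$ to $i$ and has weight $a_{ij}>0$, where $\sum_{j\ge0}a_{ij}=1$. Every agent is reachable from the leader. The extended neighbors of $i$ are the other agents from which $i$ is reachable. Together with $i$, they form the set $\mathcal S_i$, of cardinality $s_i$.

## IV. Problem Formulation

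The leader follows a bounded solution of $\dot x_0=f_0(x_0)$, and the agents obey
$$\dot x_i=f_i(x_i)+u_i,\qquad x_i,u_i\in\mathbb R^n.$$
The desired offsets from the leader are set to zero, since other offsets are recovered by translating $x_i$ and $f_i$.

Following [1], the relative steady-state control $u_{ij}$ solves $f_i(x_j)+u_{ij}=\dot x_j$ for each neighbor $j$, including the leader. (The convention printed as $u_{i0}\equiv0$ in [1, Assumption 2] is read as $u_0\equiv0$, as this equation requires.) The tracking error is $e_i\triangleq\sum_ja_{ij}(x_i-x_j)$, and the control error is $\mu_i\triangleq\sum_ja_{ij}(u_i-u_{ij})$. Substitution yields
$$\dot e_i=w_i+\mu_i,\qquad w_i\triangleq f_i(x_i)-\sum_ja_{ij}f_i(x_j).\tag{1}$$
Agent $i$ minimizes
$$J_i\triangleq\int_0^\infty\left(e_i^TQ_ie_i+\mu_i^TR_i\mu_i\right)dt.$$

**Assumption 1.** The graph is acyclic. For some $\Lambda\ge1$ and all $i\ge1$, the drift $f_i$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz, $I\preceq Q_i,R_i\preceq\Lambda I$, and $\|x_i(0)-x_0(0)\|\le\Lambda$.

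Assumptions 1–3 of [1] then hold, because the control effectiveness matrices are identities and the map from controls to control errors is unit triangular.

On an acyclic graph, a deviation by agent $i$ does not affect its extended neighbors. A *best response* of agent $i$ is therefore a trajectory that minimizes $J_i$, with $x_i(0)$ and the trajectories of the extended neighbors held fixed. The *regret* of agent $i$ is the excess of $J_i$ over this minimum. A tuple of trajectories is *$\varepsilon$-Nash* if all costs are finite and all regrets are at most $\varepsilon$. This definition places no restriction on the controllers that generate the trajectories.

Best responses exist whenever the neighbors satisfy $x_j-x_0\in H^1$. Indeed, by (1) and the Lipschitz bound, $J_i$ is then finite exactly when $e_i\in H^1$, and its sublevel sets are bounded in $H^1$. A minimizing sequence has a subsequence that converges weakly and locally uniformly. Lower semicontinuity on each bounded interval shows that the limit is a minimizer. By induction along the graph, finite costs imply $x_i-x_0\in H^1$ for all $i$.

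## V. Sufficiency of Extended-Neighbor Communication

The following theorem provides the benchmark for the lower bounds.

**Theorem 1.** *Let Assumption 1 hold, let $0<\varepsilon\le1$, and let the game and the leader trajectory be known to all agents. Then $\varepsilon$-Nash trajectories can be generated by sending $O(ns_j\log(2n\Lambda/\varepsilon))$ bits at $t=0$ over each edge $(j,i)$ with $j\geq1$, and nothing afterward.*

*Proof:* First, the cost of a best response on $[0,2]$ is bounded. Let $E(t)$ denote its cost on $[0,t]$. For $t\ge2$, compare it with the error trajectory that moves linearly to zero on $[0,1]$, remains there, and rejoins it linearly on $[t-1,t]$. Since $\|w_i\|\le2\Lambda$ and $\|e_i(0)\|\le2\Lambda$,
$$E(t)\le12\Lambda^3+8\Lambda^3t+3\Lambda\|e_i(t)\|^2\le14\Lambda^3t+3\Lambda\dot E(t)$$
almost everywhere. Since $E$ is bounded, multiplication by $\exp(-(t-2)/(3\Lambda))$ and integration over $[2,\infty)$ give $E(2)\le14\Lambda^3(2+3\Lambda)\le70\Lambda^4$.

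Let $\delta\triangleq\varepsilon/(200\Lambda^4)$. Each agent rounds the coordinates of $x_j(0)-x_0(0)$ toward zero, to multiples of $\delta/\sqrt n$. It forwards the result along with all the values it receives, which gives the stated bit count. Let $\Delta_j$ denote the exact value minus the rounded value, so that $\|\Delta_j\|\le\delta$.

Using a common selection rule, agent $i$ computes successive best responses $\bar x_j$, $j\in\mathcal S_i$, from the rounded states. It then follows
$$x_i(t)=\bar x_i(t)+\max(1-t,0)\Delta_i.$$

Adding or removing these corrections for all agents changes $e_i$ by at most $2\delta$ and $\mu_i$ by at most $4\Lambda\delta$, and only on $[0,1]$. By the Cauchy–Schwarz inequality, either operation changes the cost of a best response by at most
$$2\sqrt{70\Lambda^4}\sqrt{20\Lambda^3}\,\delta+20\Lambda^3\delta^2\le\varepsilon/2.$$
Hence, $J_i\le\bar J_i+\varepsilon/2$, where $\bar J_i$ is the cost along $\bar x$. Removing the corrections from a best response to the actual neighbor trajectories yields a competitor for $\bar x_i$. Thus, $\bar J_i$ exceeds the actual best-response cost by at most $\varepsilon/2$. ∎

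## VI. A Programmable Chain of Agents

### A. Agent types

Fix an integer $K\ge1$, and let
$$B\triangleq20K,\qquad\lambda\triangleq\ln B>2,\qquad\tau\triangleq B^{-3}.$$
The graph is a pinned chain, with $a_{10}=1$ and with $a_{i,i-1}=1/B$, $a_{i0}=1-1/B$ for $i\ge2$. Thus,
$$x_i-x_0=\sum_{j=1}^iB^{j-i}e_j.\tag{2}$$

Let $n=4$, and let $Px\in\mathbb R^2$ denote the first two coordinates of $x$. Let $b_i$ denote the third coordinate vector for even $i$, and the fourth for odd $i$. The leader drift is $f_0(x)=\pi(-x^{(2)},x^{(1)},0,0)^T$. Except in Lemma 1 and Theorem 2, where $x_0(0)$ is arbitrary, the leader trajectory is
$$x_0(t)=(\cos\pi t,\sin\pi t,0,0)^T.$$

Fix a smooth even function $\zeta:\mathbb R\to[0,1]$ that equals one on $[-\frac13,\frac13]$ and is supported in $(-\frac12,\frac12)$. Let $\chi(s)\triangleq\gamma\zeta(s/\tau)$, where $\gamma\le B^4$ is determined by $\lambda\int_{\mathbb R} B^s\chi(s)ds=B$. For $d=\pm1$, define the pulse $h_d\triangleq d\lambda\chi-\dot\chi$. Integration by parts gives
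$$\int_{\mathbb R} B^sh_d(s)\,ds=(d+1)B,\qquad\int_{\mathbb R} B^{-s}h_d(s)\,ds=(d-1)B.\tag{3}$$

Agent $i$ is specified by a *direction* $d_i\in\{\pm1\}$ and a *table* $T_i:\{0,\dots,K\}\to\{0,\dots,K\}$ with $T_i(0)=0$. Define $H_i:\mathbb R^2\to\mathbb R$ in polar coordinates by
$$H_i(r\cos\pi s,r\sin\pi s)\triangleq\zeta\left(\tfrac{r-1}{\tau}\right)h_{d_i}(s-i),\qquad|s-i|\le1.$$
The drift of agent $i$ is $f_i\triangleq b_i\varphi_i$, where
$$\varphi_i(x)\triangleq-B\,H_i(Px)\sum_{l=1}^KT_i(l)\,\zeta\left(b_{i-1}^Tx-l\right).\tag{4}$$

The function $\varphi_i$ has bounded derivatives of all orders and does not depend on $b_i^Tx$. Select $D\ge B^2$, with $D=B^{O(1)}$, that bounds $|\varphi_i|$, $\|\nabla\varphi_i\|$, $\|\nabla^2\varphi_i\|$, and $\|\nabla H_i\|$ for all directions and tables. Let $\rho\triangleq3D$ and $\kappa\triangleq1+D^2+2\lambda\rho D$, and select
$$R_i\triangleq b_ib_i^T+\kappa\left(I-b_ib_i^T\right),\qquad Q_i\triangleq\lambda^2R_i.$$
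The resulting game is called a *$K$-chain*. For fixed $K$, there are finitely many agent types, and they do not depend on $N$.

### B. Existence of a feedback-Nash equilibrium

Write $e_i=b_iy_i+z_i$ with $z_i\perp b_i$, write $w_i=b_i\omega_i$, and let $\nu_i\triangleq\dot y_i-\omega_i$. Suppressing the index,
$$J=\lambda^2\|y\|_2^2+\|\nu\|_2^2+\kappa\left(\lambda^2\|z\|_2^2+\|\dot z\|_2^2\right),$$
where $|\omega|\le2D$, and $\omega$ depends on $z$ but not on $y$.

Stationarity with respect to $y$ means $\dot\nu=\lambda^2y$. For $\alpha\triangleq\nu+\lambda y\in L^2$, this reads $\dot\alpha=\lambda(\alpha+\omega)$. Hence, it is equivalent to
$$\alpha(t)=-\lambda\int_t^\infty B^{t-s}\omega(s)\,ds,\qquad\dot y=-\lambda y+\alpha+\omega.\tag{5}$$
Solving (5) gives $y=B^{-t}y(0)+G\omega$, where
$$(G\omega)(t)\triangleq\frac12\int_0^\infty\left(\operatorname{sgn}(t-s)B^{-|t-s|}+B^{-t-s}\right)\omega(s)\,ds.\tag{6}$$
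By (5) and $\lambda>2$, both $\|\alpha\|_\infty$ and $\|G\omega\|_\infty$ are at most $\|\omega\|_\infty$.

**Lemma 1.** *Let $x_{i-1}-x_0\in H^1$, and let $\hat e\in H^1$, with $|b_i^T\hat e(0)|<\rho$, be stationary for $J_i$ under variations that vanish at $t=0$. Then $|b_i^T\hat e(t)|<\rho$ for all $t$, and every $e\in H^1$ with $e(0)=\hat e(0)$ satisfies*
$$J_i(e)-J_i(\hat e)\ge\tfrac12\|e-\hat e\|_{H^1}^2.\tag{7}$$
*In particular, $\hat e$ is the unique best response.*

*Proof:* Since $|\hat\alpha+\hat\omega|\le4D<\lambda\rho$, (5) gives $|\hat y|<\rho$ and $|\hat\nu|\le2\lambda\rho$.

Let $\tilde y$, $\tilde z$, and $\tilde\omega$ denote the increments from $\hat e$ to $e$. Then $|\tilde\omega|\le D\|\tilde z\|$, and the remainder $\varrho\triangleq\tilde\omega-\nabla\varphi_i(\hat x_i)\tilde z$ satisfies $|\varrho|\le\frac D2\|\tilde z\|^2$. By stationarity, the first-order terms cancel, leaving
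$$J_i(e)-J_i(\hat e)=\lambda^2\|\tilde y\|_2^2+\|\dot{\tilde y}-\tilde\omega\|_2^2+\kappa\left(\lambda^2\|\tilde z\|_2^2+\|\dot{\tilde z}\|_2^2\right)-2\int_0^\infty\hat\nu\varrho\,dt.$$
The second term is at least $\frac12\|\dot{\tilde y}\|_2^2-D^2\|\tilde z\|_2^2$, and the last is at least $-2\lambda\rho D\|\tilde z\|_2^2$. The choice of $\kappa$ yields (7). ∎

The subgraph state of agent $i$ is $X_i\triangleq(x_0,e_1,\dots,e_i)$. By (2), it is related to the state $\mathcal E_i$ of [1] by an invertible linear map.

**Theorem 2.** *In every $K$-chain, there is a unique $0$-Nash tuple of trajectories from each state in the open set*
$$\mathcal O\triangleq\{X_N:|b_i^Te_i|<\rho\text{ for all }i\}.$$
*These trajectories remain in $\mathcal O$, satisfy $e_i(t)\to0$, and are generated by a feedback-Nash equilibrium whose policies $\mu_i^*(X_i)$ and value functions $V_i^*(X_i)$ are smooth on $\mathcal O$.*

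*Proof:* Existence, uniqueness, invariance, and convergence follow by induction on $i$, using the existence of best responses and Lemma 1.

The leader trajectory depends linearly and boundedly on $x_0(0)$. Hence, the map
$$(x_0(0),v)\mapsto\varphi_i(x_0+v)-\varphi_i(x_0)=\int_0^1\nabla\varphi_i(x_0+sv)\,ds\;v$$
is smooth from $\mathbb R^4\times H^1$ to $L^2$. Consequently, $J_i$ is smooth in $(x_0(0),x_{i-1}-x_0,e_i)$.

By (7), the Hessian of $J_i$ at the best response is coercive on variations that vanish at $t=0$. The implicit function theorem provides a smooth local branch of stationary points, and these are best responses by Lemma 1. By induction, $e_i\in H^1$ and its cost $V_i^*$ depend smoothly on $X_i(0)$.

The first variation with a free initial point gives $\mu_i(0)=\mu_i^*(X_i(0))$, where $\mu_i^*\triangleq-\frac12R_i^{-1}(\nabla_{e_i}V_i^*)^T$. Tails of best responses are best responses, so uniqueness gives $\mu_i(t)=\mu_i^*(X_i(t))$ for all $t$. Thus, the policies $\mu_i^*$ generate best responses from every state in $\mathcal O$. ∎

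Differentiation of $V_i^*$ along these trajectories shows that the coupled Hamilton–Jacobi equations of [1] hold on $\mathcal O$.

## VII. Analysis of Approximate Equilibria

An *input* is a vector $c\in\{0,\dots,K\}^N$ with $c_i=0$ for odd $i$. For $i,k\ge0$ with $i+k$ odd, define an array by $A_0(k)=0$, $A_i(0)=0$, and
$$A_i(k)\triangleq c_i\mathbf 1_{\{k=1\}}+T_i\big(A_{i-1}(k-d_i)\big),\qquad i,k\ge1.\tag{8}$$
The input is *admissible* if the recursion never produces an entry larger than $K$. By induction, $A_i(k)=0$ for $k>i$.

The objective of this section is to show that $y_i(k)$ is close to $A_i(k)$. An agent with $d_i=1$ then applies its table to what its predecessor displayed one time unit earlier. An agent with $d_i=-1$ applies it to what its predecessor will display one time unit later.

To that end, define the windows $I_k\triangleq\{t\ge0:|t-k|\le2\tau\}$ and the reference signals
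$$\omega_i^\circ(t)\triangleq\sum_{l\ge1,\ l\equiv i}T_i\big(A_{i-1}(l)\big)h_{d_i}(t-l),\qquad y_i^\circ\triangleq c_iB^{1-t}+G\omega_i^\circ.$$

**Lemma 2.** *If the input is admissible, $i+k$ is odd, and $t\in I_k$, then $|y_i^\circ(t)-A_i(k)|\le\frac1{50}$.*

*Proof:* For $l\ge1$ and $|t-l|\ge\tau$, (3) and (6) give
$$\begin{aligned}
\big(Gh_{1}(\cdot-l)\big)(t)&=\mathbf 1_{\{t>l\}}B^{1-(t-l)},\\
\big(Gh_{-1}(\cdot-l)\big)(t)&=\mathbf 1_{\{t<l\}}B^{1-(l-t)}-B^{1-t-l}.
\end{aligned}\tag{9}$$
Let $t=k+u$. Since $k$ and $l$ have opposite parity, $y_i^\circ(t)$ is a sum of terms $\pm pB^{-2j\pm u}$ with integers $0\le p\le K$ and $j\ge0$. There are at most three terms for each $j$.

At $u=0$, the terms with $j=0$ sum to $A_i(k)$. For $k\ge1$, this is (8). For $k=0$, such terms arise only when $d_i=-1$ and $l=1$, and they cancel. Since $B^{2\tau}\le1+B^{-2}$, the error is at most
$$3K(B^{2\tau}-1)+\frac{3KB^{2\tau}}{B^2-1}\le\frac{7K}{B^2}<\frac1{50}.\qquad∎$$

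Let $\delta_K\triangleq1/(250KD)$ and $\varepsilon_K\triangleq\delta_K^2/2$. These constants do not depend on $N$. They satisfy $3\delta_K\le\tau$ and $1/\varepsilon_K=B^{O(1)}$.

**Theorem 3.** *Consider a $K$-chain, an admissible input $c$, and an initial state with $\|e_i(0)-Bc_ib_i\|\le\delta_K$ for all $i$. Every $\varepsilon_K$-Nash tuple of trajectories satisfies*
$$|y_i(t)-A_i(k)|\le\tfrac1{25}\qquad\text{for }t\in I_k,\ i+k\text{ odd}.\tag{10}$$
*If, in addition, the regrets are zero and $Pe_i(0)=0$ for all $i$, then*
$$\omega_i=\omega_i^\circ,\qquad e_i=b_iy_i^\circ+B^{-t}\big(e_i(0)-Bc_ib_i\big).\tag{11}$$

*Proof:* Write $\delta=\delta_K$. By Lemma 2, (10) follows from the bounds
$$\|z_i\|_\infty\le2\delta,\qquad\|y_i-y_i^\circ\|_\infty\le\tfrac1{50},\tag{12}$$
which are proved by induction. Suppose that they hold for all agents before $i$.

*Step 1: The predecessor is read correctly.* By (2), $\|P(x_{i-1}-x_0)\|\le3\delta\le\tau$.

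Let $k\equiv i$ and $t\in I_k$. For $j<i$, the quantity $b_{i-1}^Te_j(t)$ is within $\frac1{25}$ of $A_j(k)$ if $j\equiv i-1$, and has magnitude at most $2\delta$ otherwise. Hence, by (2),
$$|b_{i-1}^Tx_{i-1}(t)-A_{i-1}(k)|\le\frac1{25}+\frac{2K}{B^2-1}+\delta<\frac13.\tag{13}$$

The support of $H_i$ lies within $3\tau$ of $((-1)^i,0)$. Outside the windows $I_k$, $k\equiv i$, the point $Px_0(t)$ is farther than $4\tau$ from $((-1)^i,0)$. Therefore, the signal $\hat\omega\triangleq-B^{-1}\varphi_i(x_{i-1})$ vanishes outside these windows, as does $\omega_i^\circ$. On $I_k$, (4) and (13) give
$$\hat\omega=H_i(Px_{i-1})\,T_i(A_{i-1}(k)),\qquad\omega_i^\circ=H_i(Px_0)\,T_i(A_{i-1}(k)).$$
Thus,
$$\|\hat\omega-\omega_i^\circ\|_\infty\le3KD\delta.\tag{14}$$
The error in (13) does not enter (14). This is what prevents errors from accumulating along the chain.

*Step 2: The best response is explicit.* Define
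$$\hat z\triangleq B^{-t}z_i(0),\qquad\hat y\triangleq B^{-t}y_i(0)+G\hat\omega,\qquad\hat e\triangleq b_i\hat y+\hat z.$$
The corresponding state $\hat x_i=x_0+B^{-1}(x_{i-1}-x_0)+\hat e$ satisfies $\|P(\hat x_i-x_0)\|\le\tau$. On the windows $I_k$, $k\equiv i$, it also satisfies $|b_{i-1}^T\hat x_i|\le(K+1)/B+\delta<\frac12$. By (4), both $\varphi_i$ and $\nabla\varphi_i$ vanish along $\hat x_i$.

Since $\varphi_i(x_0)=0$, the forcing in (1) along $\hat x_i$ is $b_i\hat\omega$. Hence, $\hat e$ is stationary with respect to $y$. Since $\nabla\varphi_i(\hat x_i)=0$, stationarity with respect to $z$ reduces to $\ddot{\hat z}=\lambda^2\hat z$, which holds. As $|y_i(0)|\le BK+\delta<\rho$, Lemma 1 shows that $\hat e$ is the best response.

*Step 3: The actual trajectory is close to it.* The regret is at most $\delta^2/2$, so (7) gives $\|e_i-\hat e\|_\infty\le\delta$. Hence, $\|z_i\|_\infty\le2\delta$. By (14),
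$$\|y_i-y_i^\circ\|_\infty\le(2+3KD)\delta\le\tfrac1{50},$$
which proves (12).

Under the additional hypotheses, $e_i=\hat e$ and $Px_i=Px_0$ at every step. Then $\hat\omega=\omega_i^\circ$, and (11) follows. ∎

## VIII. Necessity of Extended-Neighbor Communication

A protocol is said to *use $\beta$ bits on the edge $(j,j+1)$* of a chain if the trajectories of agents $j+1,\dots,N$ on $[0,1]$ are determined by:

- the game and the leader trajectory;
- the initial states $x_j(0),\dots,x_N(0)$;
- a shared random seed that is independent of the initial state; and
- a message with at most $2^\beta$ possible values.

The message represents everything else that crosses the edge during $[0,1]$, including quantized measurements of $x_j$. It may be an arbitrary function of the seed and the upstream trajectories, and it may be delivered entirely at $t=0$. Memory and computation are unrestricted.

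Fix an absolute integer $j_0$ such that $B^{2-2j_0}\le\delta_K$ for all $K$.

**Theorem 4.** *Let $K\ge1$ and $m\triangleq\lfloor N/4\rfloor>j_0$. There exist a $K$-chain and a finite set of initial states with $\|e_i(0)\|\le BK$ for which the following holds. If a protocol uses $\beta$ bits on the edge $(2m,2m+1)$ and, from each of these states, is $\varepsilon_K$-Nash with probability at least $\frac12$, then*
$$\beta\ge(m-j_0)\log_2(K+1)-1.$$

*Proof:* Let all tables be identities. Let $d_i=1$ for $i\le2m$, and $d_i=-1$ for $i>2m$. Let the $m-j_0$ digits $c_2,c_4,\dots,c_{2m-2j_0}$ be arbitrary, and let the others be zero.

By (8), the first $2m$ agents move each digit one time unit later per agent, and the remaining agents move it one time unit earlier per agent. Every entry is a digit or zero, so the input is admissible. For each free digit,
$$A_{4m-i}(1)=A_{2m}(1+2m-i)=A_i(1)=c_i.\tag{15}$$

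Select $e_i(0)=Bc_ib_i$ for $i<2m$, and $x_i(0)=x_0(0)$ for $i\ge2m$. Then $e_i(0)=0$ for $i>2m$. By (2),
$$\|e_{2m}(0)\|\le BK\sum_{j\ge j_0}B^{-2j}\le B^{2-2j_0}\le\delta_K.\tag{16}$$
Hence, Theorem 3 applies. Whenever the trajectories are $\varepsilon_K$-Nash, (10) and (15) show that rounding $y_{4m-i}(1)$ recovers $c_i$ for every free digit.

The states $x_{2m}(0),\dots,x_N(0)$ do not depend on $c$. For a fixed seed, the downstream agents therefore have at most $2^\beta$ possible trajectories on $[0,1]$, and the protocol succeeds on at most $2^\beta$ inputs. Averaging over the seed gives $2^\beta\ge\frac12(K+1)^{m-j_0}$. ∎

**Corollary 1.** *Let $\varepsilon$ be below, and $N$ above, suitable absolute constants. Over the games that satisfy Assumption 1 with $n=4$ and $\Lambda=1/\varepsilon$, with the game and the leader trajectory known, the worst-case number of bits that the busiest edge must carry during $[0,1]$ to obtain $\varepsilon$-Nash trajectories is $\Theta(N\log(1/\varepsilon))$.*

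*Proof:* The upper bound is Theorem 1. For some absolute constant $p$, the instances in Theorem 4 satisfy Assumption 1 with $\Lambda=B^p$, and $\varepsilon_K\ge B^{-p}$. The lower bound follows by selecting $K=\lfloor\varepsilon^{-1/p}/20\rfloor$. ∎

The lower bound is due entirely to the equilibrium requirement. The controller $u_i=\dot x_0-f_i(x_i)-(x_i-x_0)$ stabilizes the same formation exponentially without using the edge at all.

The following theorem treats controllers that receive exact, unquantized states.

**Theorem 5.** *Let $K=1$ and $i_0\triangleq2j_0+2$. For every even $N>2i_0$, there exist a $1$-chain and two initial states with the following properties.*

*(a) Every function of $(x_0,x_{i_0},\dots,x_N)$ differs from $\mu_N^*$ by at least $\lambda/B$ at one of the two states.*

*(b) Let $r\ge1$, and let the controllers $u_i=U_i(t,x_{\max(i-r,1)},\dots,x_i)$ be $\Gamma$-Lipschitz in the states with respect to $\max_j\|x_j\|$. If they are $\varepsilon_1$-Nash from both states, then $r(1+\Gamma)=\Omega(N)$, with an absolute implied constant.*

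*Proof:* Let all tables be identities, with $d_i=1$ for odd $i$ and $d_i=-1$ for even $i$. Let $c_2\in\{0,1\}$, and let the other digits be zero. Then $A_{2j}(1)=A_{2j+1}(2)=c_2$ for $j\ge1$, and all other entries vanish.

Select $e_i(0)=Bc_ib_i$ for $i<i_0$, and $x_i(0)=x_0(0)$ for $i\ge i_0$. As in (16), Theorem 3 applies. At equilibrium, (11) gives $\omega_N=c_2h_{-1}(\cdot-2)$ and $z_N=0$. By (3) and (5), $\mu_N^*=2\lambda c_2b_N/B$ at the initial state, which proves (a).

Part (b) uses a standard propagation estimate (cf. [16]). Let $\Delta_0(t)$ denote the largest distance, over all agents, between the two closed-loop trajectories. By (2) and (12), $\Delta_0\le C$ for an absolute constant $C$. For $k\ge1$, let $\Delta_k(t)$ denote the same maximum over $i\ge i_0+(k-1)r$. Since these agents have equal initial states in the two cases,
$$\Delta_k(t)\le(\Gamma+D)\int_0^t\Delta_{k-1}(s)\,ds.$$
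For $k=1+\lfloor(N-1-i_0)/r\rfloor$, this maximum includes agents $N-1$ and $N$. Applying (10) to $y_N(1)$ gives
$$\tfrac{23}{25}\le2\Delta_k(1)\le2C(\Gamma+D)^k/k!.$$
Hence, $k=O(1+\Gamma)$. Since $k\ge(N-1-i_0)/r$, (b) follows. ∎

## IX. Value Function Approximation

In [1], the critic and the actor of agent $N$ are linear combinations of $L_N$ functions that are fixed before the drifts are identified. To bound $L_N$, the chain is programmed to run a finite automaton.

Let $q=2^\ell$ with $\ell\ge1$, let $K=2q^2-1$, and let $N=2m+2$. The digits $c_2,\dots,c_{2m}$ range over $\{0,\dots,q-1\}$, and $c_N=0$. Digits are identified with binary vectors of length $\ell$, and $\langle\cdot,\cdot\rangle$ denotes the inner product modulo two. Let $X^c$ denote the state with $e_i=Bc_ib_i$ for all $i$ and with the leader at $x_0(0)$.

Consider any maps $F_j:\{0,\dots,2q-1\}\times\{0,\dots,q-1\}\to\{0,\dots,2q-1\}$ with $F_j(0,0)=0$. Define $\eta_0\triangleq0$ and $\eta_j\triangleq F_j(\eta_{j-1},c_{2j})$ for $1\le j\le m$. Select the agents as follows.

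- Agent $1$ has $d_1=1$ and the zero table.
- Each even agent has $d_i=-1$, with $T_i(\eta)=q\eta$ for $\eta<2q$ and $T_i=0$ elsewhere.
- Agent $2j+1$ has $d_{2j+1}=1$ and $T_{2j+1}(p+q\eta)=F_j(\eta,p)$ for $0\le p<q$.

By (8), $A_{2j}(1)=c_{2j}+q\eta_{j-1}\le K$, $A_{2j+1}(2)=\eta_j$, and all other entries vanish. By (11), $\omega_N=q\eta_mh_{-1}(\cdot-2)$ and $e_N=b_NG\omega_N$ at equilibrium. Hence, whenever $\eta_m\in\{0,1\}$,
$$V_N^*(X^c)=v\,\eta_m,\qquad\mu_N^*(X^c)=\frac{2\lambda q}{B}\,\eta_m\,b_N,\tag{17}$$
where $v$ depends only on $q$. For $\eta_m=1$, (9) gives $y_N\ge q(1-B^{-2})$ on $[1,\frac32]$, so $v\ge4$.

**Theorem 6.** *Let $q$, $K$, and $N=2m+2$ be as above.*

*(a) There exist $q^m$ $K$-chains, differing only in their tables, with the following property. Suppose that an $L$-dimensional linear space of functions contains, for each chain, a function within $1$ of $V_N^*$ at all the states $X^c$. Then*
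$$L\ge\tfrac34q^m-1.$$
*The same bound holds for approximation of $\mu_N^*$ within $\lambda q/(2B)$.*

*(b) Let $m$ be even and $M\triangleq q^{m/2}$. There exists a single $K$-chain with the following property. Suppose that $\hat V(X)=\sum_{l=1}^LW_l\phi_l(\xi_l^TX)$, with arbitrary vectors $\xi_l$ and monotone functions $\phi_l:\mathbb R\to[0,1]$, is within $1$ of $V_N^*$ at all the states $X^c$. Then*
$$\sum_{l=1}^L|W_l|\ge\frac{M-2}{\sqrt M\,(1+\log_2M)}.$$

*Proof:* (a) For $\theta\in\{0,\dots,q-1\}^m$, select $F_j(\eta,p)=(\eta+\langle\theta_j,p\rangle)\bmod2$. Then $\eta_m=\sum_j\langle\theta_j,c_{2j}\rangle\bmod2$. The matrix $\mathsf H\triangleq[1-2\eta_m]_{\theta,c}$ is a Hadamard matrix of order $q^m$, so all its singular values equal $q^{m/2}$.

By (17), rescaling the approximations (or their $b_N$ components, for policies) and subtracting them from one gives a matrix of rank at most $L+1$. Its entries are within $\frac12$ of those of $\mathsf H$. By the Eckart–Young theorem, its squared Frobenius distance from $\mathsf H$ is at least $q^m(q^m-L-1)$. That distance is also at most $q^{2m}/4$, which proves (a).

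(b) Select
$$F_j(\eta,p)=\begin{cases}(\eta\bmod2)+2p,&j\text{ odd},\\ \big(\eta+\langle\lfloor\eta/2\rfloor,p\rangle\big)\bmod2,&j\text{ even}.\end{cases}$$
Then $\eta_m=\langle c',c''\rangle$, where $c'\triangleq(c_2,c_6,\dots)$ and $c''\triangleq(c_4,c_8,\dots)$. The matrix $\mathsf H\triangleq[1-2\eta_m]_{c',c''}$ is a Hadamard matrix of order $M$ whose entries sum to $M$. By (17) and $v\ge4$,
$$\Big|\sum_{c',c''}\mathsf H_{c'c''}\hat V(X^c)\Big|\ge\frac v2(M^2-M)-M^2\ge M(M-2).\tag{18}$$

For each $l$, the quantity $\xi_l^TX^c$ is a function of $c'$ plus a function of $c''$. After the columns are sorted, every superlevel set of $\phi_l(\xi_l^TX^c)$ meets each row in an initial segment. Such a segment is a disjoint union of dyadic intervals of distinct lengths.

Fix one of the $1+\log_2M$ possible lengths, and let $Y_I$ denote the set of rows that use the interval $I$ of that length. The sets $Y_I$ are disjoint, and so are the intervals. Since $\mathsf H$ has operator norm $\sqrt M$, its sum over the rectangles $Y_I\times I$ has magnitude at most
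$$\sqrt M\sum_I\sqrt{|Y_I||I|}\le M^{3/2}.$$
Summing over the lengths and integrating over the levels in $[0,1]$ bounds the left side of (18) by $(1+\log_2M)M^{3/2}\sum_l|W_l|$. This proves (b). ∎

The drifts in (4) are linear in the table entries, so the uncertainty in part (a) has the linearly parameterized form treated in [1]. The rank condition [1, Assumption 7] requires a sum of rank-one $L_N\times L_N$ matrices, one for each extrapolation point, to be positive definite. Hence, any basis that attains the accuracy in part (a) needs at least $\frac34q^{N/2-1}-1$ extrapolation points, however they are placed. For $q=16$ and large $N$, this exceeds the count $5\times3^N$ given by the grid rule in [1].

## X. Concluding Remarks

Formation tracking games are constructed in which every sufficiently accurate equilibrium carries out a prescribed computation, with a tolerance independent of the number of agents. In the worst case, the extended-neighbor communication of [1] cannot be replaced by messages of sublinear length, or by bounded-gain state feedback of sublinear radius. Its bases and extrapolation grids cannot be made polynomial in size. For acyclic games under Assumption 1, the communication bound is tight in the sense of Corollary 1.

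The instances use specially designed smooth drifts with large Lipschitz constants, and initial errors that are bounded but not small. The results are therefore consistent with the weak-coupling theorems of [5] and [6]. They do not exclude decentralized methods for restricted classes of agents, or efficient deep approximation architectures.

## References

[1] R. Kamalapurkar, J. R. Klotz, P. Walters, and W. E. Dixon, "Model-based reinforcement learning in differential graphical games," arXiv:1702.08584, 2017.

[2] K. G. Vamvoudakis, F. L. Lewis, and G. R. Hudas, "Multi-agent differential graphical games: Online adaptive learning solution for synchronization with optimality," *Automatica*, vol. 48, 2012.

[3] M. Liu, Y. Wan, V. G. Lopez, F. L. Lewis, G. A. Hewer, and K. Estabridis, "Differential graphical game with distributed global Nash solution," *IEEE Trans. Control Netw. Syst.*, vol. 8, 2021.

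[4] V. G. Lopez et al., "Stability and robustness analysis of minmax solutions for differential graphical games," *Automatica*, vol. 121, 2020.

[5] E. Neuman and S. Tuschmann, "Stochastic games on large sparse graphs," arXiv:2602.15557, 2026.

[6] M. Cirant and D. F. Redaelli, "On the unimportance of distant players in sparse stochastic differential network games," arXiv:2604.27157, 2026.

[7] M. Sperl, L. Saluzzi, D. Kalise, and L. Grüne, "Separable approximations of optimal value functions and their representation by neural networks," arXiv:2502.08559, 2025.

[8] R. Zhang, W. Li, and N. Li, "On the optimal control of network LQR with spatially-exponential decaying structure," arXiv:2209.14376, 2022.

[9] Y. Babichenko and A. Rubinstein, "Communication complexity of approximate Nash equilibria," arXiv:1608.06580, 2016.

[10] K. Dong et al., "On the expressivity of neural networks for deep reinforcement learning," arXiv:1910.05927, 2019.

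[11] M. Tomizuka, "Optimal continuous finite preview problem," *IEEE Trans. Autom. Control*, vol. 20, 1975.

[12] C. Daskalakis, P. W. Goldberg, and C. H. Papadimitriou, "The complexity of computing a Nash equilibrium," *SIAM J. Comput.*, vol. 39, 2009.

[13] M. S. Branicky, "Universal computation and other capabilities of hybrid and continuous dynamical systems," *Theor. Comput. Sci.*, vol. 138, 1995.

[14] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[15] A. Hajnal, W. Maass, P. Pudlák, M. Szegedy, and G. Turán, "Threshold circuits of bounded depth," *J. Comput. Syst. Sci.*, vol. 46, 1993.

[16] E. H. Lieb and D. W. Robinson, "The finite group velocity of quantum spin systems," *Commun. Math. Phys.*, vol. 28, 1972.
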